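# The Spectrum Determines the Flow: Phase Retrieval for Decaying Two-Dimensional Turbulence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral-Refiner method of Cao, Brarda, Li and Xi trains a neural operator until its spectrum matches the data, and then drives a negative Sobolev norm of the residual towards zero. We ask whether these two tests identify the flow. For the unforced Navier–Stokes equations (NSE) on the square torus, at any positive viscosity, they do for almost every flow. If two solutions have the same binned enstrophy spectrum on an arbitrarily short time interval, and one of them is nondegenerate, then they differ by an isometry of the torus. Any infinite subfamily of the usual bins suffices, however sparse. Nondegeneracy is an explicit condition on four asymptotic Fourier amplitudes. It holds on an open dense set of initial data and almost surely for Gaussian data, and it cannot be omitted. The proof recovers the discarded phases from the Foias–Saut expansion. The coefficients that carry them turn out to be those of the Eisenstein series $E_2$, and so never vanish.

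## 1 Introduction

The isotropic spectrum is the standard summary of a turbulent flow. It discards every Fourier phase and the direction of every wavevector. This paper studies how much of that information survives in the time dependence of the spectrum.

**Two tests in operator learning.** In Algorithm 1 of Cao et al. (2025), training stops once the spectral signature of the prediction is right, and fine-tuning then minimizes the residual. Neither test measures the distance to the true field. Their reliability estimate closes this gap by assuming that the prediction is already close to the solution, and it contains the initial error. This suggests a question: *must a trajectory with the right spectrum and zero residual be the right trajectory?*

**Why the answer could be negative.** For the Stokes equations, the phases can be changed at will without affecting the spectrum at any time. A positive answer must therefore come from the nonlinearity. Moreover, a unit bin at radius $m$ contains about $2\pi m$ modes and returns one number per instant. To our knowledge, no uniqueness theorem for NSE from such data was known. Appendix B reviews related work.

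**Main contributions.**

- **Uniqueness.** The history of the binned spectrum determines a nondegenerate solution, among all solutions, up to symmetry (Theorem 3.1).
- **Genericity.** Nondegenerate data are open, dense and of full measure (Theorem 3.2).
- **Certification without initial data.** A small residual and finitely many matching spectral values force a bounded trajectory to be near the solution, up to symmetry (Theorem 3.3).
- **Exceptions.** Uniqueness fails for the Taylor–Green vortex and for an infinite-dimensional family of nonlinear flows (Section 4).

## 2 The Spectral Identification Problem for Navier–Stokes Equations

### 2.1 Equations, symmetries and bins

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, let $\mathcal H$ be the space of real mean-zero $L^2$ functions, and fix $\nu>0$. A *solution* means the global solution $\omega=\sum_k\omega_k(t)e^{ik\cdot x}$ of

$$\partial_t\omega+\mathbf{rot}\,\psi\cdot\nabla\omega=\nu\Delta\omega,\qquad -\Delta\psi=\omega,\qquad \omega(0)\in\mathcal H, \tag{2.1}$$

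where $\mathbf{rot}\,\psi=(\partial_2\psi,-\partial_1\psi)$. The isometry group $\mathcal G$ of the torus acts on solutions by $(\phi\omega)(t,x)=\det O\;\omega(t,Ox+x_0)$, where $O$ is an orthogonal integer matrix.

Fix an infinite set $\mathcal M\subset\mathbb N$, a number $\delta\in(0,1]$, and radii satisfying

$$m-1+\delta\le r_m\le m,\qquad m+\delta\le R_m<\infty\qquad(m\in\mathcal M).$$

The *binned enstrophy spectrum* is

$$\mathcal E_\omega(t,m)=\sum_{r_m\le|k|\le R_m}|\omega_k(t)|^2,\qquad m\in\mathcal M. \tag{2.2}$$

It is invariant under $\mathcal G$. The definition covers the fixed-width bins of Cao et al. centred at integers, dyadic bins, and every infinite subfamily of either.

### 2.2 Nondegenerate flows

The following limits exist for every solution (Appendix C):

$$a=\lim_{t\to\infty}e^{\nu t}\omega_{(1,0)},\qquad b=\lim_{t\to\infty}e^{\nu t}\omega_{(0,1)},\qquad c_\pm=\lim_{t\to\infty}e^{2\nu t}\omega_{(1,\pm1)}.$$

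Put $\gamma_+=c_+\bar a\bar b$ and $\gamma_-=c_-\bar ab$. We call $\omega$ *nondegenerate* if

$$\Phi:=(|a|^2-|b|^2)(|c_+|^2-|c_-|^2)\operatorname{Im}\gamma_+\operatorname{Im}\gamma_-\operatorname{Im}(\gamma_+\gamma_-)\operatorname{Im}(\gamma_+\bar\gamma_-)\ne0. \tag{2.3}$$

In particular $abc_+c_-\neq0$. Translations fix $\gamma_\pm$. The reflection in $x_2$ sends $(\gamma_+,\gamma_-)$ to $(-\gamma_-,-\gamma_+)$, and the exchange of axes sends it to $(-\gamma_+,-\bar\gamma_-)$. Thus nondegeneracy is invariant under $\mathcal G$.

## 3 Identification of a Flow from Its Spectrum

### 3.1 Uniqueness

**Theorem 3.1 (The spectrum determines the flow).** *Let $\omega$ be a nondegenerate solution of (2.1), and let $\tilde\omega$ be any solution. Suppose that $\mathcal E_{\tilde\omega}(t,m)=\mathcal E_\omega(t,m)$ for all $m\in\mathcal M$ and all $t$ in a set with an accumulation point in $(0,\infty)$. Then $\tilde\omega=\phi\omega$ for some $\phi\in\mathcal G$.*

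**Theorem 3.2 (Almost every flow is nondegenerate).** *The nondegenerate initial data form an open dense subset of $\mathcal H$. This set has probability one for every random element of $\mathcal H$ whose coordinates in the real Fourier basis are independent and have no atoms.*

### 3.2 Certification using the negative Sobolev norm

For a mean-zero trajectory $w\in L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, define the residual

$$R(w)=\partial_tw+\mathbf{rot}(-\Delta)^{-1}w\cdot\nabla w-\nu\Delta w.$$

**Theorem 3.3 (Spectrum and residual certify a prediction).** *Let $\omega$ be nondegenerate and let $T,K,\epsilon>0$. There exist a finite set $P\subset(0,T)\times\mathcal M$ and $\epsilon'>0$ with the following property. If*

$$\|w(0)\|_{L^2}\le K,\qquad \|R(w)\|_{L^2(0,T;H^{-1})}\le\epsilon',\qquad \max_P|\mathcal E_w-\mathcal E_\omega|\le\epsilon',$$

*then $\min_{\phi\in\mathcal G}\|w-\phi\omega\|_{L^2(0,T;L^2)}\le\epsilon$.*

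**Interpretations of the theoretical results.** Theorem 3.3 assumes no closeness of $w$ to $\omega$, initially or later. The spectrum takes the place of the initial condition. By Theorem 3.1, it is even enough to observe wavenumbers above an arbitrarily large cutoff.

The mechanism resembles holography. At late times, the dominant shear mode carries a copy of every other mode to high wavenumbers. There each copy interferes with a reference wave generated by the four lowest modes. One bin contains all these interference terms, but they decay at different rates as $m\to\infty$, and this allows them to be separated.

## 4 Examples

### 4.1 Illustrative example: Taylor–Green vortex

For an integer $\kappa\ge1$, the vorticities

$$2\kappa e^{-2\kappa^2\nu t}\sin\kappa x_1\sin\kappa x_2\qquad\text{and}\qquad\sqrt2\,\kappa e^{-2\kappa^2\nu t}\cos\kappa(x_1+x_2)$$

both solve (2.1), and their spectra agree at all times. The first is the Taylor–Green benchmark used by Cao et al. The second is a parallel shear flow. The two tests cannot distinguish them.

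### 4.2 Nonlinear isospectral pairs

Let $\omega$ be any nondegenerate solution, and set

$$A_\pm=\begin{pmatrix}2&\mp1\\ \pm1&2\end{pmatrix},\qquad \omega^\pm(t,x)=5\,\omega(5t,A_\pm x).$$

Both $\omega^\pm$ solve (2.1). They have equal spectra because $|A_\pm^\top k|=\sqrt5|k|$.

Suppose they differed by an element of $\mathcal G$ with linear part $O$. Then $\omega$ would have a symmetry with linear part $A_+OA_-^{-1}$. Since $|a|\ne|b|$ and $|c_+|\ne|c_-|$, this matrix would be $\pm I$. But $\pm A_+^{-1}A_-$ is not an integer matrix, so no such $O$ exists.

### 4.3 2D isotropic turbulence

Theorem 3.2 applies to every centred stationary Gaussian vorticity in $\mathcal H$ with a positive power spectrum. The freely decaying flow issued from such data is therefore almost surely determined, up to symmetry, by its spectrum.

## 5 Conclusion and Limitations

For almost every decaying flow, the history of the isotropic spectrum loses only the position and orientation of the flow.

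The results are qualitative. The proof uses analytic continuation in time and extremely small spectral coefficients, so it gives no effective value of $\epsilon'$ and no practical reconstruction method. Theorem 3.3 concerns the residual with the true time derivative, rather than its solver-based substitute in the algorithm of Cao et al. Forcing, drag and three dimensions are not treated. We also do not know whether the total energy, as a function of time, already determines a generic flow.

## References

- A. Aldroubi, I. Krishtal, S. Tang (2017). Phaseless reconstruction from space-time samples. arXiv:1706.05360.
- R. Beinert, M. Hasannasab (2021). Phase retrieval via polarization in dynamical sampling. arXiv:2102.00536.
- S. Cao, F. Brarda, R. Li, Y. Xi (2025). Spectral-Refiner: Accurate fine-tuning of spatiotemporal Fourier neural operator for turbulent flows. ICLR; arXiv:2405.17211.
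- S. Chakravarty, M. J. Ablowitz (2009). Parameterizations of the Chazy equation. arXiv:0902.3468.
- C. Foias, L. Hoang, J.-C. Saut (2017). Navier and Stokes meet Poincaré and Dulac. arXiv:1711.07184.
- C. Foias, G. Prodi (1967). Sur le comportement global des solutions non stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova* 39.
- C. Foias, J.-C. Saut (1987). Linearization and normal form of the Navier–Stokes equations with potential forces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 4, 1–47.
- D. Gabor (1948). A new microscopic principle. *Nature* 161.
- P. Jaming, A. Mayeli (2026). Dynamical phase retrieval for Schrödinger evolution on finite graphs. arXiv:2607.26705.
- V. R. Martinez, S. Strikwerda, X. Wan (2026). Excitation and identifiability in the 2D Navier–Stokes equations. arXiv:2609.31230.
- W. Pauls, T. Matsumoto, U. Frisch, J. Bec (2005). Nature of complex singularities for the 2D Euler equation. arXiv:nlin/0510059.
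- S. Ramanujan (1916). On certain arithmetical functions. *Trans. Cambridge Philos. Soc.* 22.
- L. Rosenhead, ed. (1963). *Laminar Boundary Layers*. Oxford.
- R. Temam (1995). *Navier–Stokes Equations and Nonlinear Functional Analysis*, 2nd ed. SIAM.
- J. Tian, B. Zhang (2015). On solutions of the 2D Navier–Stokes equations with constant energy and enstrophy. arXiv:1507.01142.

## Appendix A Notations

| Notation | Meaning |
|---|---|
| $e_1,e_2,e_3$ | the lattice vectors $(1,0),(0,1),(1,1)$ |
| $p\wedge p'$ | $p_1p_2'-p_2p_1'$ |
| $F[m]$ | the coefficient of $X^m$ in $F$ |
| $s,\ \theta$ | $X=s^2$ and $\theta=X\partial_X=\frac s2\partial_s$ |
| $h(p)$ | $\lvert p\rvert^2-p_1$ |
| $\ell(p)$ | $h(p)-\sqrt{\lvert p_2\rvert}$ |
| $q(k)$ | $k_1(k_1-1)+k_2(k_2-1)$, for $k_1,k_2\ge0$ |
| $d_j,\ d$ | $d_j=j-\sqrt j$ and $d=d_2=0.585\ldots$ |

For $k=(l,j)$ with $l,j\ge0$, we have $h(k)=q(k)+j$ and $\ell(k)=q(k)+d_j$.

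## Appendix B Detailed Literature Review and Motivations

**Observations of NSE.** Determining modes (Foias and Prodi, 1967) and recent identifiability results (Martinez et al., 2026) use linear observations, which retain phases. Tian and Zhang (2015) study a different question about quadratic observables, namely solutions with constant energy and enstrophy.

**Dynamical phase retrieval.** The closest uniqueness theorems are those of Aldroubi et al. (2017), Beinert and Hasannasab (2021), and Jaming and Mayeli (2026). They concern linear evolutions and moduli of individual linear measurements. Here the evolution is nonlinear, the moduli are summed over large bins, and the corresponding linear statement is false.

**Ideas used in the proof.** The long-time expansion is due to Foias and Saut (1987). Recovering phases from a reference wave goes back to Gabor (1948). Closed recursions on a quadrant of Fourier space were used by Pauls et al. (2005) for short-time Euler asymptotics. The equation that appears in Lemma C.5 is Chazy's. Its solution by $E_2$ is classical (Ramanujan, 1916; Chakravarty and Ablowitz, 2009), as is its occurrence in boundary layer theory (Rosenhead, 1963).

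## Appendix C Assumptions and Proofs

Rescaling time and amplitude preserves (2.3), so we take $\nu=1$. We use the following published results: see Temam (1995, §7) for (i), and Foias and Saut (1987) or Foias et al. (2017, §§3 and 5) for (ii) and (iii).

**Facts C.1.**

(i) Solutions are real-analytic in $t>0$.

(ii) As $t\to\infty$, there is an asymptotic expansion $\omega_k\sim\sum_{\mu\in\mathbb N}W_{k,\mu}(t)e^{-\mu t}$. The $W_{k,\mu}$ are polynomials and satisfy

$$(\partial_t+|k|^2-\mu)W_{k,\mu}=-\sum_{p+p'=k}\ \sum_{\mu_1+\mu_2=\mu}\frac{p\wedge p'}{|p|^2}W_{p,\mu_1}W_{p',\mu_2}. \tag{C.1}$$

(iii) The numbers $\xi_k=W_{k,|k|^2}(0)$ are real-analytic functions of $\omega(0)\in\mathcal H$. Together they determine $\omega(0)$.

Note that $\xi_{-k}=\bar\xi_k$. Convergence of the expansion is never used.

### C.1 Rows of the expansion

A *word* is a finite multiset of nonzero lattice vectors, called its *letters*. Words are written multiplicatively, and $\xi^M=\prod_{p\in M}\xi_p$. Let $k(M)$ be the sum of the letters, and $\mu(M)$ the sum of their squared lengths. Induction in (C.1) gives

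$$W_{k,\mu}=\sum_{k(M)=k,\ \mu(M)=\mu}w_M(t)\,\xi^M$$

with universal real polynomials $w_M$. They equal $1$ for one-letter words and $0$ if $k(M)=0$. Otherwise they satisfy

$$(\partial_t+|k(M)|^2-\mu(M))w_M=-\sum_{M=M_1M_2}\frac{k(M_1)\wedge k(M_2)}{|k(M_1)|^2}w_{M_1}w_{M_2}.$$

The sum is over ordered pairs of words with $k(M_i)\ne0$. In the *resonant* case $|k(M)|^2=\mu(M)$, we take $w_M(0)=0$. In all other cases the polynomial solution is unique.

Since $w_{e_1(0,\pm1)}=0$, the limits in Section 2.2 are $a=\xi_{e_1}$, $b=\xi_{e_2}$ and $c_\pm=\xi_{(1,\pm1)}$. Also $w_{e_1^r}=0$ for $r\ge2$.

From now on, $N$ denotes a nonempty word without the letter $e_1$. Write $k(N)=(k_1(N),j(N))$, and extend $h$ and $\ell$ additively to words. Each letter has $h\ge1$, so finitely many words have a given $h$. The four *basic* letters $(0,\pm1),(1,\pm1)$ have $h=1$ and $\ell=0$. Every other letter has $\ell\ge2$.

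Define

$$F_N=\sum_{r\ge0}(-1)^rw_{Ne_1^r}(t)X^{k_1(N)+r},\qquad \Psi_N=(\theta^2+j(N)^2)^{-1}F_N,$$

with $\Psi_N[0]=0$ if $j(N)=0$. For $a\ne0$, put $z_p=\xi_p(-a)^{-p_1}$. Then, for $m\ge2$,

$$W_{(m,j),m+h}=(-a)^m\sum_{j(N)=j,\ h(N)=h}z^NF_N[m]. \tag{C.2}$$

We call the series $\sum z^NF_N$ in (C.2) the *row* $(j,h)$. Separating the splittings in which one factor is $e_1$, we obtain

$$(\partial_t+\mathcal L_{j,h})F_N=\sum_{N=N_1N_2}Q(F_{N_1},F_{N_2}), \tag{C.3}$$

where $j=j(N)$, $h=h(N)$, and

$$\mathcal L_{j,h}F=(\theta^2-\theta+j^2-h)F-jX(F-\Psi),\qquad Q(F_1,F_2)=j_1\Psi_1\theta F_2-j_2F_2\theta\Psi_1.$$

Write $Q^s(F_1,F_2)=Q(F_1,F_2)+Q(F_2,F_1)$. For $j\neq0$, the equation $\mathcal L_{j,h}F=G$ means

$$(m^2-m+j^2-h)F[m]=j\Big(1-\frac1{(m-1)^2+j^2}\Big)F[m-1]+G[m]. \tag{C.4}$$

For $j=0$, the first term on the right is absent.

Let $p^*=(p_1,-p_2)$. The recursion gives $w_{M^*}=(-1)^{|M|-1}w_M$, where $|M|$ is the number of letters. With $z^+_p=z_p$ and $z^-_p=(-1)^{p_1+1}z_{p^*}$, it follows that

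$$z^{N^*}F_{N^*}[m]=(-1)^{m-1}(z^-)^NF_N[m]. \tag{C.5}$$

We write $g_\pm=z^\pm_{e_3}=-c_\pm/a$.

**Lemma C.2 (Dependence on time).** *Let $B$ be a word in $e_2,e_3$, which may be empty when it follows another letter. Then $F_B$ is independent of $t$, and so is $F_{kB}$ if $k_1,k_2\ge1$. For $j,l\ge2$,*

$$\partial_tF_{(0,j)B}=(j-1/j)F_{(1,j)B},\qquad \partial_tF_{(l,0)e_2B}=(l-1/l)F_{(l,1)B},\qquad \partial_tF_{(l,0)e_3^n}=0.$$

*Moreover, $F_{e_2}=1$ and $F_{e_2^u}=0$ for $u\ge2$.*

*Proof.* Among words of at least two letters from $e_1,e_2,e_3$, only $e_1e_2$ is resonant, and $w_{e_1e_2}=0$. Together with (C.3), this proves the statements about $F_B$.

For $k_1,k_2\ge0$, a word $kBe_1^r$ has sum $K\ge k$ componentwise. It is resonant exactly when $q(K)=q(k)$. For the letters $k$ in the statement, the only resonant words of length at least two are therefore $(0,j)e_1$ and $(l,0)e_2$. The recursion gives $w=(j-1/j)t$ and $w=(l-1/l)t$ for these.

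Now differentiate (C.3) in $t$ and induct on $B$ and $m$. At every other position the polynomial solution is unique, which gives the formulas. ∎

Define the *type* of a series by

$$\tau(F)=\limsup_{m\to\infty}\big(m!^2|F[m]|\big)^{1/2m}.$$

For polynomials in $t$, all size estimates are understood coefficientwise. Put $\rho_\pm(N)=\sum_{p\in N,\ \pm p_2>0}\sqrt{|p_2|}$, so that $\rho_++\rho_-=h-\ell$.

**Lemma C.3 (Upper bounds).** *We have $\tau(F_N)\le(\rho_+^2+\rho_-^2)^{1/2}$. If every letter has $p_2\ge1$ and $e_2$ occurs $u$ times, then $\tau(F_N)\le\rho_+-ud$.*

*Proof.* For each $N$, at most two values of $m$ are resonant. By induction and (C.4), $F_N$ is thus a polynomial in $t$ whose coefficients are entire in $X$, up to a finite principal part.

Let $F$ be one of these coefficients. Put $Y=(F,F',\Psi,\Psi')$, where primes denote derivatives in $s$. We claim that, for every $\epsilon>0$,

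$$|Y|\le C_\epsilon\exp\big(2\rho_+|\operatorname{Re}s|+2\rho_-|\operatorname{Im}s|+\epsilon|s|\big),\qquad |s|\ge1. \tag{C.6}$$

Induct on the length of $N$, and then downward on the power of $t$. Since $\rho_\pm$ are additive, $\mathcal L_{j,h}F=G$ for some $G$ obeying (C.6). Hence

$$F''=4j(F-\Psi)+O(|Y|/|s|+|G|),\qquad \Psi''=O(|Y|/|s|).$$

The constant part of this system has eigenvalues $\pm2\sqrt j,0,0$. Also $\sqrt{|j|}\le\rho_\pm$ when $\pm j>0$. Duhamel's formula and Gronwall's inequality along rays give (C.6), since the $O(1/|s|)$ terms cost only a power of $|s|$.

Put $\rho=(\rho_+^2+\rho_-^2)^{1/2}+\epsilon$. Then $|F|\le Ce^{2\rho|s|}$, and Cauchy's estimate on $|s|=m/\rho$ gives $\tau(F)\le\rho$.

For the second assertion, repeat the induction with the additive weight $\rho_+-ud$. The words $e_2^u$ are covered by Lemma C.2. Every other word satisfies $\sqrt{j(N)}\le\rho_+-ud$, because $\sqrt{i+1}-\sqrt i\le1-d$ for $i\ge1$. ∎

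### C.2 Exact growth of the leading rows

Let $\rho>0$. An entire function $F$ belongs to $\mathcal A_\rho$, with formal *symbol* $F^\sharp=\sum_{i\ge0}f_is^{\beta-i}$, if for every $J$

$$F(s^2)=e^{2\rho s}\sum_{i<J}f_is^{\beta-i}+O\big(|s|^{\beta-J}e^{2\rho|s|}\big),\qquad \operatorname{Re}s\ge0,\ |s|\ge1.$$

The *order* of a symbol is its highest exponent.

**Lemma C.4 (Calculus of symbols).**

*(a) $F\in\mathcal A_\rho$ if and only if $m!^2\rho^{-2m}F[m]$ has a complete asymptotic expansion in the powers $m^{\beta+1/2-i}$. The correspondence is linear and sends $s^\beta$ to $2\sqrt{\pi m}\,(m/\rho)^\beta(1+O(1/m))$. In particular, functions of type less than $\rho$ have symbol zero.*

*(b) Multiplication maps $\mathcal A_\rho\times\mathcal A_{\rho'}$ into $\mathcal A_{\rho+\rho'}$. The operators $X$, $\theta$ and $(\theta^2+j^2)^{-1}$, for $j\ge1$, preserve $\mathcal A_\rho$. All these operations act formally on $e^{2\rho s}F^\sharp$.*

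*In (c) and (d), $F$ is a power series with $\mathcal L_{j,j+q}F=G$ and $j\ge1$.*

*(c) If $G\in\mathcal A_\rho$ with $\rho>\sqrt j$, then $F\in\mathcal A_\rho$ and $G^\sharp=(\rho^2-j)s^2F^\sharp\,(1+O(1/s))$.*

*(d) If $\tau(G)<\sqrt j$, then $F\in\mathcal A_{\sqrt j}$. Its symbol is a constant multiple of a fixed symbol $\Pi_{j,q}=s^{1/2}(1+O(1/s))$, and*

$$\Pi_{j,q}/\Pi_{j,0}=1-\frac q{\sqrt j\,s}+O(s^{-2}).$$

*Proof.* (a) The Bessel series

$$\sum_m\frac{(\rho^2X)^m}{m!\,\Gamma(m+\mu+1)}=(\rho s)^{-\mu}I_\mu(2\rho s),\qquad \mu=-\beta-\tfrac12,$$

has both expansions, with the stated leading terms. This follows from Stirling's formula and the classical expansion of $I_\mu$. Subtracting finitely many such series reduces either implication to a remainder estimate.

Normalized coefficients of size $O(m^{-J})$ give $F=O(|s|^{-J}e^{2\rho|s|})$, by comparison with a Bessel series. Conversely, this bound on $F$ gives normalized coefficients of size $O(m^{1-J})$, by Cauchy's estimate. Since $J$ is arbitrary, (a) follows.

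(b) Products and multiplication by $X$ are immediate. The other two operators preserve $\mathcal A_\rho$ by (a). Cauchy's estimate near the positive real axis justifies termwise differentiation.

(c) For the normalized coefficients, (C.4) has the form $x_m=\lambda_mx_{m-1}+y_m$. Here $\lambda_m$ is rational in $m$ and tends to $j/\rho^2<1$, while $y_m$ has a complete expansion. Solve formally, term by term. The difference between $x_m$ and a truncated formal solution obeys an eventually contracting recursion with source $O(m^{-J})$, so it is $O(m^{-J})$. The formula follows from (b).

(d) For large $m$, the homogeneous recursion (C.4) has the product solution

$$\pi_m=\frac{j^m}{m!(m-1)!}\Big(1+\frac{1+j^2-j-q}m+\cdots\Big),$$

which has a complete expansion. By variation of constants, $F[m]/\pi_m$ converges exponentially fast. Now apply (a). ∎

Let $F_1\in\mathcal A_{j_1}$ and $F_2\in\mathcal A_{\rho_2}$ have row indices $j_1,j_2\ge1$ and symbols $C_is^{\beta_i}+\cdots$. The symbol of $\Psi_i$ has order two lower than that of $F_i$. Using $\theta(e^{2\rho s}s^\beta)=(\rho s+\beta/2)e^{2\rho s}s^\beta$, we find

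$$Q(F_1,F_2)^\sharp=\frac{C_1C_2}{j_1^2}\Big(\frac{j_1\beta_2-j_2\beta_1}2+j_2\Big)s^{\beta_1+\beta_2-2}+\cdots\qquad\text{if }\rho_2=j_2, \tag{C.7}$$

$$Q^s(F_1,F_2)^\sharp=j_1(\rho_2-j_2)\big(j_1^{-2}-\rho_2^{-2}\big)C_1C_2\,s^{\beta_1+\beta_2-1}+\cdots\qquad\text{if }\rho_2\ne j_2. \tag{C.8}$$

Call $k=(l,j)$ *interior* if $l,j\ge1$ and $k\ne e_3$. For such $k$, define

$$T_n=F_{e_3^n},\qquad L_n=F_{e_2e_3^{n-1}},\qquad T_n^k=F_{ke_3^{n-j}},\qquad L_n^k=F_{ke_2e_3^{n-j-1}}.$$

These series are independent of $t$ by Lemma C.2.

The *rate* of a sequence $(x_m)_{m\in\mathcal M}$ is $\limsup(m!^4|x_m|)^{1/2m}$. The rate is *exact* if it is a limit. The sequence $F[m]G[m]$ has rate at most $\tau(F)\tau(G)$. It has exact rate $\rho\rho'$ if $F\in\mathcal A_\rho$ and $G\in\mathcal A_{\rho'}$ have nonzero symbols.

**Lemma C.5 (Nonvanishing).**

*(a) $T_n\in\mathcal A_n$ and $T_n^\sharp=A_ns^{4-7n/2}+\cdots$, where $A_1>0$ and*

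$$A_n=24\,n^2\sigma(n)\,(A_1/24)^n.$$

*Here $\sigma(n)$ is the sum of the divisors of $n$.*

*(b) For $n\ge2$, $L_n$ lies in $\mathcal A_{n-d}$. For interior $k=(l,j)$ and $n\ge j$, $T_n^k$ lies in $\mathcal A_{n-d_j}$. Both have nonzero symbols.*

*(c) Let $k=(l,1)$ with $l\ge2$, and let $n\ge3$. Let $y\in\mathbb R$, with $y=0$ unless $l=2$. Then*

$$\Theta_m=T_n^k[m]L_n[m]-\big(L_n^k[m]+yT_n^{(1,2)}[m]\big)T_n[m]$$

*has exact rate $n(n-d)$.*

*Proof.* (a) The coefficients of $T_1$ are positive for $m\ge1$ and solve the homogeneous recursion (C.4). Lemma C.4(d) gives the case $n=1$. Induction with (C.7) and Lemma C.4(c) gives the form of $T_n^\sharp$, together with

$$n(n-1)A_n=\sum_{n_1+n_2=n}\frac{2n_1-n_2}{n_1^2}A_{n_1}A_{n_2}.$$

Put $A_n=n^2P_n$ and symmetrize:

$$2n^2(n-1)P_n=\sum_{n_1+n_2=n}(5n_1n_2-n^2)P_{n_1}P_{n_2}.$$

This says that the formal series $f(x)=1-\sum P_ne^{nx}$ solves Chazy's equation

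$$f'''=ff''-\tfrac32(f')^2.$$

The Eisenstein series $E_2=1-24\sum\sigma(n)e^{nx}$ solves this equation, and so do its translates. Since $P_1$ determines every $P_n$, we get $P_n=24\sigma(n)(P_1/24)^n$.

(b) First let $j\ge2$. As for $T_1$, the symbol of $T_j^k$ is a positive multiple of $\Pi_{j,q(k)}$. For $n>j$, the source of $T_n^k$ is $\sum_{i=1}^{n-j}Q^s(T_i,T_{n-i}^k)$.

We claim that $(T_n^k)^\sharp$ has order exactly $o_n=\frac12-\frac52(n-j)$. By induction and (C.8), the $i$th source term has order at most $o_n+3-i$. For $i=1$ this order is attained, because $d_j>0$ and $n-1-d_j\ge\sqrt2$. Since $n-d_j>\sqrt n$, Lemma C.4(c) proves the claim.

The source of $L_2$ is $\theta(T_1-\Psi_{e_3})$. It has type $1$ and positive coefficients for $m\ge1$. Thus $L_2[m]/\pi_m$ is positive and increasing for large $m$, and $L_2^\sharp$ is a positive multiple of $\Pi_{2,0}$. The preceding induction with $j=2$ now applies to $L_n$. Its additional source term $Q^s(T_{n-1},1)$ has type at most $n-1<n-d$.

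Next let $j=1$ and $q=q(k)$. Multiply all $T_n^k$ and $L_n^k$ by one positive constant, and rescale $y$, so that

$$(T_1^k)^\sharp=T_1^\sharp\big(1-q/s+O(s^{-2})\big).$$

By (C.3), the difference $U_n=T_n^k-nT_n$ satisfies

$$\mathcal L_{n,n+q}U_n=\sum_{i=1}^{n-1}Q^s(T_i,U_{n-i})+qnT_n.$$

Induction with (C.7) gives $U_n^\sharp=u_ns^{3-7n/2}+\cdots$, with $u_1=-qA_1$. The term $qnT_n$ has too low an order to affect $u_n$. All coefficients in the recursion for $u_n$ are rational, so $u_n\in\mathbb QA_1^n$. Lemma C.4(a) then gives

$$\frac{T_n^k[m]}{T_n[m]}=n+\frac{\varrho_n}m+O(m^{-2}),\qquad \varrho_n=\frac{nu_n}{A_n}\in\mathbb Q. \tag{C.9}$$

This completes (b).

(c) Put $Z_n=L_n^k+yT_n^{(1,2)}$. When $y\neq0$, both summands have $h=n+2$. The source of $Z_2$ has type at most $1$. Hence, for some real $\Lambda$,

$$Z_2^\sharp=\Lambda L_2^\sharp\Big(1-\frac q{\sqrt2\,s}+O(s^{-2})\Big).$$

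Let $V_n=Z_n-(\Lambda+n-2)L_n$. For $n\ge3$, up to terms of type at most $n-1$,

$$\mathcal L_{n,n+q}V_n=\sum_{i=1}^{n-2}\big[Q^s(T_i,V_{n-i})+Q^s(U_i,L_{n-i})\big]+q(\Lambda+n-2)L_n.$$

By the order count in (b), only $i=1$ contributes to the leading term. The coefficient in (C.8) does not depend on $\beta_1$ or $\beta_2$. Comparing with the equation for $L_n$, we obtain inductively

$$V_n^\sharp=L_n^\sharp\big(v_n/s+O(s^{-2})\big),\qquad v_2=-q\Lambda/\sqrt2,\qquad v_n=v_{n-1}-q.$$

Together with (C.9) and Lemma C.4(a), this yields

$$\frac{\Theta_m}{T_n[m]L_n[m]}=2-\Lambda+\frac{\varrho_n+q(n-2+\Lambda/\sqrt2)(n-2+\sqrt2)}m+O(m^{-2}).$$

If $\Lambda\ne2$, we are done. If $\Lambda=2$, the numerator is $\varrho_n+q(n-2+\sqrt2)^2$. This number is irrational for $n\ge3$, so it is nonzero. ∎

### C.3 Separating the contributions to a bin

For even $D\ge2$, let $\Sigma_D(m)$ be the polynomial coefficient of $e^{-(2m+D)t}$ in the expansion of $\mathcal E_\omega(t,m)$.

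Fix $D$ and let $m$ be large. A contributing frequency $K$ has $|K_1|+|K_2|\le m+D/2$ and $|K|\ge m-1+\delta$. Subtracting squares gives $|K_1K_2|=O(m)$. So one coordinate is bounded, and the other then has modulus at least $m$. Conversely, $(m,j)$ lies in the bin for bounded $j$.

If $ab\neq0$, (C.2) therefore gives $\Sigma_D=2|a|^{2m}H_D+2|b|^{2m}H_D'$, where

$$H_D=\sum\chi\,|a|^{2i}z^N\overline{z^{N'}}F_N[m+i]F_{N'}[m+i]. \tag{C.10}$$

The sum runs over $i\ge0$ and words with $j(N)=j(N')$ and $2i+h(N)+h(N')=D$. The factor $\chi\in\{0,1\}$ records membership in the bin, and equals $1$ when $i=0$. The expression $H_D'$ is the same sum for the solution with its axes exchanged.

Call a word *mixed* if both $\rho_+$ and $\rho_-$ are positive. Define the *loss* of a term in (C.10) to be $2i+\ell(N)+\ell(N')$, with two additions:

- Add $3/4$ if at least one of the words is mixed.
- If all letters of $NN'$ have $p_2>0$, or all have $p_2<0$, add $d$ for each occurrence of $(0,\pm1)$.

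A family of sequences indexed by even $D$ is called $\mathcal O_\lambda$ if its $D$th member has rate at most $(D-\lambda)^2/4$ for all large $D$.

**Lemma C.6 (Truncation).** *Suppose $|a|>|b|>0$. For each fixed $\lambda$, the family $\Sigma_D/(2|a|^{2m})$ equals the sum of the terms of (C.10) with loss less than $\lambda$, up to $\mathcal O_\lambda$.*

*Proof.* For a mixed word, $\rho_\pm\ge1$. If $\rho=\rho_++\rho_-\ge3$, its type is at most $\sqrt{(\rho-1)^2+1}\le\rho-3/4$. If $\rho<3$, the term has rate at most $3D$, which is negligible.

For every other term, Lemma C.3 and (C.5) show that the two types add up to at most $D$ minus the loss. The arithmetic–geometric mean inequality bounds their product. Finally, the contribution of $H_D'$ has rate at most $|b/a|D^2/4$, so it is $\mathcal O_\lambda$ for every $\lambda$. ∎

Suppose now that $g_\pm\ne0$, that $|g_+|\ne|g_-|$, and that $\zeta_\pm\notin\mathbb R$. For $k=(l,j)$ with $l,j\ge0$, and complex numbers $\alpha_k^\pm$, put $n=(D-q(k))/2$ and

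$$S_k=\sum_\pm\sum_{u=0}^{n-j}\sum_{v=0}^n|g_\pm|^{2n}\operatorname{Re}\big(\alpha_k^\pm\zeta_\pm^u\bar\zeta_\pm^v\big)F_{ke_2^ue_3^{n-j-u}}[m]\,F_{e_2^ve_3^{n-v}}[m]. \tag{C.11}$$

**Lemma C.7 (Separation).** *Let $k$ range over finitely many interior letters with $\ell(k)+2d\ge\lambda$. Suppose that $\sum_kS_k$ is $\mathcal O_\lambda$. Then $\operatorname{Re}\alpha_k^\pm=0$ whenever $\ell(k)<\lambda$, and $\alpha_k^\pm=0$ whenever $\ell(k)+d<\lambda$.*

*Proof.* By Lemma C.3, we may drop the terms with $u+v\ge2$. What remains of $S_k$ is

$$x_{00}T_n^k[m]T_n[m]+x_{01}T_n^k[m]L_n[m]+x_{10}L_n^k[m]T_n[m],$$

where $x_{uv}=\sum_\pm|g_\pm|^{2n}\operatorname{Re}(\alpha_k^\pm\zeta_\pm^u\bar\zeta_\pm^v)$. Discard the letters with $\alpha_k^+=\alpha_k^-=0$. The others are of two kinds.

*First kind: some $\operatorname{Re}\alpha_k^\pm\ne0$.* Since $|g_+|\ne|g_-|$, we have $x_{00}\ne0$ for large $D$. By Lemmas C.3 and C.5, the exact rate is

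$$n(n-d_j)=\tfrac14(D-q)(D-q-2d_j),\qquad q=q(k).$$

*Second kind: both $\alpha_k^\pm$ are imaginary.* Then $x_{00}=0$, and $x_{01}=-x_{10}\ne0$ for large $D$. The exact rate is

$$(n-d)(n-d_j)=\tfrac14(D-q-2d)(D-q-2d_j).$$

For $j\ge2$, this holds because the third term has rate at most $n(n-d_j-d)$, which is strictly smaller. For $j=1$, it is Lemma C.5(c).

We compare the roots of these polynomials in $D$. An interior letter is determined by $(q,j)$. The numbers $d_j$ are strictly increasing for $j\ge1$, and $d_j-d$ is rational only for $j=2$. Hence distinct letters of the same kind give distinct polynomials.

A letter $k$ of the second kind and a letter $k'$ of the first give the same polynomial only if $j'=2$, $j=1$ and $q'=q$. Then $l(l-1)=l'(l'-1)+2$, so $k=(2,1)$ and $k'=(1,2)$. In that case we combine their contributions. By Lemma C.5(c), the sum still has exact rate $n(n-d)$.

For large $D$, the remaining exact rates are distinct, so the total has the largest of them as its rate. Every one is therefore at most $(D-\lambda)^2/4$. Comparing coefficients of $D$ gives $\ell(k)\ge\lambda$ for the first kind, and $\ell(k)+d\ge\lambda$ for the second. ∎

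### C.4 Proof of Theorem 3.1

By analyticity, the two spectra agree for all $t>0$. Hence $\tilde\Sigma_D(m)=\Sigma_D(m)$ for all $D$ and all $m\in\mathcal M$. We may apply elements of $\mathcal G$ to either solution.

**Step 1: the first shell.** For $D=2$ and large $m$, (C.10) gives

$$\Sigma_2(m)=2\,T_1[m]^2\big(|a|^{2m-2}+|b|^{2m-2}\big)\big(|c_+|^2+|c_-|^2\big).$$

This is a polynomial identity, so it also holds when $ab=0$. Distinct positive exponentials are linearly independent on every infinite subset of $\mathbb N$. Therefore $\{|\tilde a|,|\tilde b|\}=\{|a|,|b|\}$.

After exchanging axes if necessary, and translating, we have

$$\tilde a=a<0,\qquad \tilde b=b>0,\qquad |a|>b.$$

Now $z^\pm_{e_2}=\pm b$. By (2.3), $|g_+|\ne|g_-|$, and none of $g_+$, $g_-$, $g_+/g_-$ is real.

**Step 2: the second shell, up to conjugation.** Apply Lemma C.6 with $\lambda=3/4$ and $D=2n$. Since $d<3/4<2d$,

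$$\frac{\Sigma_{2n}}{2|a|^{2m}}=T_n[m]^2\sum_\pm|g_\pm|^{2n}+2b\,T_n[m]L_n[m]\sum_\pm\pm|g_\pm|^{2n-2}\operatorname{Re}g_\pm+\mathcal O_{3/4}.$$

The two sequences have exact rates $n^2$ and $n(n-d)$. Both exceed $(n-3/8)^2$ for large $n$. So each of the two sums is the same for $\omega$ and $\tilde\omega$, for all large $n$.

The first sum gives $\{|\tilde g_+|,|\tilde g_-|\}=\{|g_+|,|g_-|\}$. The symmetry $\tilde\omega\mapsto-\tilde\omega(x_1+\pi,\pi-x_2)$ fixes $a$ and $b$ and exchanges these moduli. We may thus assume $|\tilde g_\pm|=|g_\pm|$.

The second sum then gives $\operatorname{Re}\tilde g_\pm=\operatorname{Re}g_\pm$. The symmetry $x\mapsto-x$ conjugates all amplitudes. We may therefore assume $\tilde g_+=g_+$ and $\tilde g_-\in\{g_-,\bar g_-\}$.

**Step 3: the remaining conjugation.** We compute the coefficient of $t^2$ in $H_4$.

The rows $(\pm1,1)$ and $(\pm2,2)$ are independent of $t$. The only other row with $h\le2$ is $(0,2)$. Its source is independent of $t$ and supported on $m\ge0$, and its coefficients are not coupled. So it depends on $t$ only at the resonance $m=2$. Since $T_1[2]=1/4$, equation (C.3) gives the slope there as

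$$-2\big(1-\tfrac15\big)\tfrac14\,b(g_++g_-)=-\tfrac25\,b(g_++g_-).$$

In row $(1,3)$, the source has degree at most one in $t$, and is independent of $t$ for $m<2$. At the resonance $m=2$, its slope is $\frac32b$ times the slope above. For $m>2$, the coefficient of $t^2$ follows the homogeneous recursion. The coefficient of $t^2$ in this row is therefore

$$-\tfrac3{10}\,b^2(g_++g_-)\,T_1^{(2,1)}.$$

Pair it with row $(1,1)$, and add the mirror image using (C.5). The coefficient of $t^2$ in $H_4$ is then

$$-\tfrac35\,b^2|g_++g_-|^2\,T_1[m]\,T_1^{(2,1)}[m].$$

The coefficient of $t^2$ in $H_4'$ is a constant multiple of the same positive sequence $T_1[m]T_1^{(2,1)}[m]$. Since $|a|>b$, letting $m\to\infty$ gives $|g_++\tilde g_-|=|g_++g_-|$. This excludes $\tilde g_-=\bar g_-$, because $\operatorname{Im}g_+\operatorname{Im}g_-\ne0$. Thus $\tilde\xi_k=\xi_k$ for $|k|^2\le2$.

**Step 4: all other modes.** Suppose $\tilde\xi\ne\xi$. Since $\ell(p)\to\infty$ as $|p|\to\infty$, the minimum

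$$\ell_*=\min\{\ell(p):\tilde\xi_p\ne\xi_p\}$$

exists. Choose $\lambda\in(\ell_*+d,\ell_*+3/4)$ so that $\ell$ takes no value in $(\ell_*,\lambda-d)$.

Subtract the two expansions given by Lemma C.6. A surviving term contains a letter $p$ with $\tilde\xi_p\ne\xi_p$, and has loss less than $\ell_*+3/4$. Hence $i=0$, neither word is mixed, and all letters apart from this one occurrence of $p$ are basic. Also $p_1\ge0$, since otherwise $\ell(p)\ge\ell(-p)+2\ge\ell_*+2$.

The basic letters have the same amplitudes in both solutions. Using (C.5), we conclude that

$$\sum_kS_k\quad\text{is}\quad\mathcal O_\lambda,\qquad\text{with}\quad \alpha_k^\pm=(\tilde z_k^\pm-z_k^\pm)\,g_\pm^{-j},\quad \zeta_\pm=\pm b/g_\pm. \tag{C.12}$$

The sum runs over $k=(l,j)$ with $l,j\ge0$ and $\ell_*\le\ell(k)<\lambda$.

To remove the letters on the axes, differentiate (C.12) in $t$. By Lemma C.2, the result is again a sum of the form (C.11), now over interior letters:

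- A letter $(l,0)$ becomes $(l,1)$, with amplitudes $(l-1/l)\zeta_\pm\alpha^\pm_{(l,0)}$.
- A letter $(0,j)$ becomes $(1,j)$, with amplitudes $(j-1/j)\alpha^\pm_{(0,j)}$.
- The original interior letters disappear.

These replacements preserve $q$ and $\ell$, and $\ell_*+2d>\lambda$. So Lemma C.7 applies.

For $(l,0)$, it gives $\operatorname{Re}(\zeta_\pm\alpha^\pm_{(l,0)})=0$. We have $\alpha^-_{(l,0)}=(-1)^{l+1}\alpha^+_{(l,0)}$ and $\zeta_+/\zeta_-\notin\mathbb R$. Hence $\alpha^\pm_{(l,0)}=0$.

For $k=(0,j)$, it gives $\operatorname{Re}\alpha_k^\pm=0$, so the term $u=v=0$ of $S_k$ vanishes. If $\ell(k)=\ell_*$, it gives $\alpha_k^\pm=0$. Otherwise $\ell(k)+d\ge\lambda$, and the terms with $u+v\ge1$ are $\mathcal O_\lambda$ by Lemma C.3.

Thus (C.12) holds with only the interior letters. Apply Lemma C.7 once more. We find that $\alpha_k^\pm=0$ for every $k$ with $\ell(k)=\ell_*$, whether interior or on an axis. This contradicts the definition of $\ell_*$.

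Therefore $\tilde\xi=\xi$. Fact C.1(iii) gives $\tilde\omega=\omega$, after the symmetries applied above. ∎

### C.5 Proof of Theorem 3.2

By Fact C.1(iii), $\Phi$ is real-analytic on $\mathcal H$. We first show that it is not identically zero.

Let $\omega^{>}$ be the part of $\omega$ with $|k|>1$. The energy and enstrophy identities show that $J=\sum_k(1-|k|^{-2})|\omega_k|^2$ satisfies $J'\le-4J$. Hence

$$\|\omega(t)\|\le e^{-t}\|\omega(0)\|,\qquad \|\omega^{>}(t)\|\le\sqrt2\,e^{-2t}\|\omega(0)\|.$$

The first shell does not interact with itself. So, for $|k|^2\le2$, the nonlinear term in the equation for $\omega_k$ is $O(\|\omega\|\,\|\omega^{>}\|)$. Multiplying by $e^{|k|^2t}$ and integrating gives

$$\xi_k=\omega_k(0)+O(\|\omega(0)\|^2).$$

Thus $\omega(0)\mapsto(a,b,c_+,c_-)$ is a submersion at $0$, and its range contains an open subset of $\mathbb C^4$. The polynomial (2.3) does not vanish on an open set. So $\Phi\not\equiv0$, and $\{\Phi\ne0\}$ is open and dense.

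By analyticity, at every zero of $\Phi$ some partial derivative in the real Fourier coordinates is nonzero. The zero set is therefore covered by countably many sets of the form

$$\{\partial^\alpha\Phi=0,\ \partial_i\partial^\alpha\Phi\ne0\}.$$

Such a set meets each line in the $i$th coordinate direction in at most countably many points. By Fubini's theorem, it has probability zero. ∎

### C.6 Proof of Theorem 3.3

Enumerate the set $(\mathbb Q\cap(0,T))\times\mathcal M$, and suppose the theorem fails. For each $n$, there is then a trajectory $w_n$ that satisfies the hypotheses with $\epsilon'=1/n$ on the first $n$ pairs, but has distance greater than $\epsilon$ from $\mathcal G\omega$.

The identity

$$\tfrac12\tfrac{d}{dt}\|w_n\|^2+\|\nabla w_n\|^2=\langle R(w_n),w_n\rangle$$

bounds $w_n$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. The equation then bounds $\partial_tw_n$ in $L^2(0,T;H^{-1})$. By the Aubin–Lions and Arzelà–Ascoli theorems, a subsequence converges in $L^2(0,T;L^2)\cap C([0,T];H^{-1})$.

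This convergence is enough to pass to the limit in the nonlinear term. The limit is therefore the restriction of a solution $\tilde\omega$ of (2.1). Each bin is finite, so $\mathcal E_{\tilde\omega}=\mathcal E_\omega$ at every enumerated pair. Theorem 3.1 gives $\tilde\omega\in\mathcal G\omega$, which contradicts the choice of $w_n$. ∎
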